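# Limits of undersmoothing for Gaussian kernel imputation and maximum entropy weighting with missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression imputation and kernel maximum entropy weighting are asymptotically equivalent when their penalties are small, but not too small. We ask what happens to this equivalence as the penalties decrease further. For the Gaussian kernel and covariates in a $d$-dimensional cube, the two methods fail at different points and in different ways.

The undersmoothed entropy estimator is efficient if and only if its penalty $\tau$ satisfies $\log(1/\tau)=o(n^{1/(2d)}\log n)$. Beyond this scale the weights collapse onto about $n^{1/2}$ respondents, and the estimator is asymptotically normal at the exact rate $n^{-1/4}$ in every dimension. This includes unregularized nonnegative kernel mean matching. The imputation estimator stays efficient for longer and then diverges. For one covariate we find its threshold with the exact constant, and its error exponent past the threshold.

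## 1 Introduction

A population mean with missing responses is usually estimated by imputation or by propensity score weighting. Wang and Kim (2021) construct both estimators in one reproducing kernel Hilbert space, using kernel ridge regression (KRR) for imputation and a penalized maximum entropy method for the weights. They show that the two share the efficient influence function.

Two features of their proposal favor very small penalties. Their Remark 2 argues, for rapidly decaying eigenvalues, that undersmoothing can continue as long as the effective dimension is $o(n)$. Their entropy penalty is tuned by minimizing an imbalance. It is therefore natural to ask how far each penalty can be reduced, and whether the two estimators remain equivalent along the way.

For imputation, Hirshberg et al. (2019) prove efficiency of KRR with a penalty that is fixed relative to the residual sum of squares. Mou et al. (2023) obtain instance-optimal bounds with a penalty of the same order. For a series estimator with $D$ polynomial terms, the usual stability condition is $D^2\log D=o(n)$ (Belloni et al., 2015), and the efficiency theorem of Han and Ding (2026) uses $D^3\log D=o(n)$. These conditions are sufficient and do not locate a point of failure.

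For weighting, Wong and Chan (2018) and Kallus (2020) obtain root-$n$ consistency by penalizing the dispersion of the weights. Kernel mean matching imposes an upper bound on the weights (Huang et al., 2007; Yu and Szepesvári, 2012), and Hazlett (2020) balances finitely many kernel features. Huling and Mak (2024) treat unpenalized energy balancing under an assumed bound on the weights. These results leave open whether nonnegativity alone controls the variance.

In this paper we answer the question for the Gaussian kernel. Both estimators fail when the effective dimension is $n^{1/2}$, up to logarithmic factors. The entropy weights fail first. A few observations near a corner of the support make further balance impossible, and the attempt to achieve it extinguishes almost all weights throughout the cube. Between the two thresholds, imputation is efficient while weighting converges at the rate $n^{-1/4}$. To our knowledge, neither this collapse nor these thresholds have been established before.

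The imputation result builds on the study of polynomials bounded on discrete sets. See Coppersmith and Rivlin (1992), Rakhmanov (1996, 2007) and Adcock et al. (2019) for deterministic nodes, and Xu and Zhang (2024) for random nodes. The measure used in Lemma 5 is a one-sided version of Rakhmanov's constrained equilibrium measure. Lemma 2 is an inequality of Marcinkiewicz–Zygmund type (cf. Mastroianni and Totik, 2000). The idea of obtaining sparsity from the analyticity of a dual function comes from mixture estimation, as in Polyanskiy and Wu (2020).

Section 2 describes the estimators. Section 3 treats imputation, Section 4 treats weighting, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2 Basic setup

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$. Here $X\in\mathcal X=[0,1]^d$ with $d$ fixed, and $y_i$ is observed when $\delta_i=1$. The target is $\theta=E(Y)$. Write
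$$m(x)=E(Y\mid x),\qquad \pi(x)=P(\delta=1\mid x),\qquad r(x)=\{1-\pi(x)\}/\pi(x).$$
Let $\mathcal R$ and $\mathcal N$ index the $n_1$ respondents and the $n_0$ nonrespondents. Let $\mathcal H$ be the space with kernel $K(x,z)=\exp\{-|x-z|^2/(2b^2)\}$, where $b>0$ is fixed.

The imputation estimator is $\hat\theta_I=n^{-1}\sum_i\{\delta_iy_i+(1-\delta_i)\hat m(x_i)\}$, where $\hat m$ minimizes
$$\sum_{\mathcal R}\{y_i-F(x_i)\}^2+\lambda\|F\|_{\mathcal H}^2 .$$
The propensity score estimator is $\hat\theta_{PS}=n^{-1}\sum_{\mathcal R}\{1+(n_0/n_1)\hat g(x_i)\}y_i$, where $\hat g=e^{\phi+h}$ minimizes
$$n_1^{-1}\sum_{\mathcal R}e^{\phi+h(x_i)}-n_0^{-1}\sum_{\mathcal N}\{\phi+h(x_i)\}+\tau\|h\|_{\mathcal H}^2$$
over $\phi\in\mathbb R$ and $h\in\mathcal H$.

Both have the form $\hat\theta(v)=n^{-1}\sum_{\mathcal R}(1+v_i)y_i$. Define the imbalance
$$\Delta_v(F)=\sum_{\mathcal R}v_iF(x_i)-\sum_{\mathcal N}F(x_i),\qquad \|\Delta_v\|=\sup_{\|F\|_{\mathcal H}\le1}|\Delta_v(F)|.$$
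The normal equations show that the imputation weights minimize
$$\|v\|^2+\|\Delta_v\|^2/\lambda, \tag{1}$$
so that $v=(K_{\mathcal{RR}}+\lambda I)^{-1}K_{\mathcal{RN}}\mathbf 1$. The entropy weights satisfy
$$\log v_i=\text{const}+h(x_i),\qquad \textstyle\sum_i v_i=n_0,\qquad \Delta_v(F)=-2n_0\tau\langle h,F\rangle_{\mathcal H}. \tag{2}$$
These are the optimality conditions for minimizing
$$\sum_{\mathcal R}v_i\log v_i+\|\Delta_v\|^2/(4n_0\tau)\quad\text{over}\quad\mathcal S=\Big\{v\ge0:\sum_i v_i=n_0\Big\}. \tag{3}$$
We allow $\lambda=0$, which gives interpolation. We also allow $\tau=0$, in which case $v$ is the unique minimizer of $\|\Delta_v\|$ over $\mathcal S$.

With $e_i=y_i-m(x_i)$,
$$\hat\theta(v)-\theta=\frac1n\sum_{i=1}^n\{m(x_i)-\theta\}+\frac1n\Delta_v(m)+\frac1n\sum_{\mathcal R}(1+v_i)e_i. \tag{4}$$
An estimator is called *efficient* if it equals $n^{-1}\sum_i\{m(x_i)+\delta_ie_i/\pi(x_i)\}+o_p(n^{-1/2})$.

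## 3 Main theory

We first relate the penalty to a polynomial degree. Let $\mathcal P_k$ be the polynomials of total degree at most $k$, and let $\psi(x)=\exp\{-|x|^2/(2b^2)\}$.

**Lemma 1.** *There is a constant $C_1$ such that the following hold for $k\geq1$, with $\varepsilon_k=C_1^kk^{-k/2}$.*

*(i) For $F\in\mathcal H$ and every unit vector $w$, we have $d^{k/2}|\partial_w^kF|/k!\le\varepsilon_k\|F\|_{\mathcal H}$. Hence $F$ is uniformly within $\varepsilon_k\|F\|_{\mathcal H}$ of an element of $\mathcal P_k$.*

*(ii) For $p\in\mathcal P_k$, we have $\|\psi p\|_{\mathcal H}\le C_1^kk^{k/2}\|p\|_\infty$.*

For a penalty $t\in(0,1)$, define its *effective degree* $\kappa(t)>1$ by $\kappa^\kappa=1/t$, and put $\kappa(0)=\infty$. The corresponding effective dimension is of order $\kappa^d$. The critical degree is
$$k_*=n^{1/(2d)}.$$
We use the following assumptions.

**[A1]** The responses are missing at random. The density $f$ of $X$ is bounded away from zero and infinity on $\mathcal X$, and $\pi(x)$ is bounded away from zero and one.

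**[A2]** We have $m\in\mathcal H$. Given $X=x$, the error $Y-m(x)$ has a density. This density and the third absolute moment are bounded uniformly in $x$.

Our $\lambda$ is scaled against a sum of squares. Thus $\lambda\to0$ is the usual undersmoothing condition, written $n\lambda\to0$ when the loss is an average.

**Theorem 1.** *Assume [A1]–[A2] and $\lambda\to0$, and let $\kappa=\kappa(\lambda)$.*

*(a) If $\kappa^2=o\{k_*^2\log n/(\log\log n)^{1/d}\}$, then $\hat\theta_I$ is efficient.*

*(b) There is a constant $C_0$ such that, if $\kappa^2\ge C_0k_*^2\log n$, then $|\hat\theta_I|\to\infty$ in probability. This includes $\lambda=0$.*

*(c) Let $d=1$, let $f\pi$ be continuous at $0$ and $1$, and put $a=\min\{f(0)\pi(0),f(1)\pi(1)\}$. Suppose that*
$$\kappa^2/(an\log n)\to\alpha<\infty .$$
*If $\alpha<1$, then $\hat\theta_I$ is efficient. If $\alpha>1$, then*
$$|\hat\theta_I-\theta|=n^{\alpha/2-1+o_p(1)}.$$

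**Remark 1.** For $d=1$, efficiency is lost at
$$\log(1/\lambda)\sim\tfrac12(an)^{1/2}(\log n)^{3/2},$$
and consistency is lost at $\sqrt2$ times this value. Neither threshold depends on the bandwidth. The Gaussian kernel on a cube does not satisfy the eigenvalue hypothesis in Remark 2 of Wang and Kim (2021), so that remark is not contradicted. However, the rule it suggests, that an effective dimension of $o(n)$ is enough, fails by a factor of about $n^{1/2}$.

**Remark 2.** Penalties this small are relevant when $m$ has finite smoothness. Suppose that $m$ is Hölder of order $s$ instead of belonging to $\mathcal H$. By Jackson's theorem, $\|m-\psi p\|_\infty=O(\kappa^{-s})$ for some $p$ of degree $\lfloor\kappa/2\rfloor$. In the efficient cases, the proof gives $\|v\|^2=O_p(n)$ and $\|\Delta_v\|^2=O_p(n\lambda)$. Lemma 1(ii) then gives $\Delta_v(m)=o_p(n^{1/2})+O_p(n\kappa^{-s})$. Efficiency therefore persists if also $\kappa\gg n^{1/(2s)}$, which is compatible with (a) for all $s\ge d$.

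**Remark 3.** Least squares imputation on $\mathcal P_k$ uses the minimum-norm weights with $\Delta_v=0$ on $\mathcal P_k$. The same proof gives (a) and (c) for this estimator, with $k\to\infty$ in place of $\kappa$, whenever $m$ is uniformly within $o(n^{-1/2})$ of $\mathcal P_k$. For one covariate the threshold is $k^2\sim an\log n$, well past the usual stability condition.

## 4 Propensity score estimation

The entropy weights are nonnegative and have a fixed sum, so $\hat\theta_{PS}$ cannot diverge. Nevertheless, it is the first of the two estimators to lose efficiency. For the efficiency statement only, we assume that the log-linear model is correct.

**[A3]** We have $\log r=\phi^*+h^*$ with $\phi^*\in\mathbb R$ and $h^*\in\mathcal H$.

Define
$$s_n^2=n^{-2}\sum_{\mathcal R}(1+v_i)^2\,\mathrm{Var}(Y\mid x_i).$$

**Theorem 2.** *Assume [A1]–[A2] and $n\tau\to0$, and let $\kappa=\kappa(\tau)$.*

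*(a) If $\kappa/k_*\to0$ and [A3] holds, then $\hat\theta_{PS}$ is efficient. If $\kappa/k_*\not\to0$, then $\hat\theta_{PS}$ is not root-$n$ consistent.*

*(b) Suppose that $\kappa/k_*\to\infty$, which includes $\tau=0$. Then*
$$\#\{i:v_i\ge1/n\}=O_p(n^{1/2}),\qquad \max_iv_i=O_p(n^{1/2}).$$
*Moreover, $n^{1/4}s_n$ and its reciprocal are $O_p(1)$, and*
$$(\hat\theta_{PS}-\theta)/s_n\to N(0,1)\quad\text{in distribution}.$$

The condition $\kappa/k_*\to0$ is equivalent to $\log(1/\tau)=o(n^{1/(2d)}\log n)$. In case (b), all but $O_p(n^{1/2})$ respondents together receive at most one of the $n_0$ units of weight to be distributed.

Combining the two theorems shows that the equivalence fails in every dimension.

**Corollary 1.** *Assume [A1]–[A2], and put the penalties on a common scale by taking $\tau=\lambda/n$. If*
$$k_*\ll\kappa(\lambda)\ll k_*(\log n)^{1/2}(\log\log n)^{-1/(2d)},$$
*then $\hat\theta_I$ is efficient, while $\hat\theta_{PS}$ converges at the exact rate $n^{-1/4}$.*

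**Remark 4.** Balance gives no warning of the collapse. The tuning criterion of Wang and Kim (2021) is $|\Delta_v(\hat m)|/n$. The proof of (b) shows that $\|\Delta_v\|$ is smaller than every power of $1/n$ in the collapsed regime.

Their linearization variance estimator $\hat V$ does detect the collapse, provided that it uses a uniformly consistent $\hat m$. In that case
$$\hat V=\{1+o_p(1)\}\,n^{-2}\sum_{\mathcal R}(1+v_i)^2e_i^2 .$$
Since $\max_i(1+v_i)^2/\|\mathbf 1+v\|^2\to0$ in probability, the weighted law of large numbers gives $\hat V/s_n^2\to1$. The usual intervals remain valid, but their length is of order $n^{-1/4}$.

## 5 Concluding remarks

For the Gaussian kernel, nonnegativity prevents divergence but does not preserve the parametric rate. Unpenalized balancing reduces the effective sample size from $n$ to $n^{1/2}$. The signed weights implied by imputation tolerate more undersmoothing and then fail more severely.

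Several questions remain. For $d\ge2$, Theorem 1 locates $\kappa^2$ only up to a factor $(\log\log n)^{1/d}$. For $d=1$, the boundary case $\alpha=1$ is open. We do not determine which $\tau$ the balance criterion selects. Finally, the results concern exact minimizers with a fixed bandwidth on a cube. A numerical tolerance or a shrinking bandwidth changes the effective degree and requires a separate analysis.

## Supplementary material

We write "w.h.p." for "with probability tending to one". We put $r_i=r(x_i)$, regard $r$ also as a weight vector, and define
$$\|p\|_{\mathcal R}^2=\sum_{\mathcal R}p(x_i)^2,\qquad M_k=\sup_{0\neq p\in\mathcal P_k}\|p\|_\infty/\|p\|_{\mathcal R}.$$

Two consequences of (4) are used repeatedly. First, conditioning on all $(x_i,\delta_i)$ shows that
$$\|v-r\|^2=o_p(n)\ \text{ and }\ \|\Delta_v\|=o_p(n^{1/2})\quad\text{imply efficiency}. \tag{S1}$$
Second, if independent variables have densities bounded by $C$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2C$ (Rudelson and Vershynin, 2015, Theorem 1.2). Hence
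$$P\{|\hat\theta(v)-\theta|\le t\mid (x_i,\delta_i)_{i\le n}\}\le Cnt/\|\mathbf 1+v\|. \tag{S2}$$

### A. Polynomial tools

**Proof of Lemma 1.** We have
$$\|\partial_w^kK(x,\cdot)\|_{\mathcal H}^2\le b^{-2k}(2k-1)!!\le(2/b^2)^kk!.$$
The reproducing property and Taylor's theorem give (i).

Expanding $\exp(x^{\rm T}z/b^2)$ shows that $\|\psi x^\gamma\|_{\mathcal H}\le b^{|\gamma|}(\gamma!)^{1/2}$ for each multi-index $\gamma$. Expanding $p\in\mathcal P_k$ in Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^k\|p\|_\infty$. This gives (ii). ∎

**Angles.** Write $x_l=\sin^2(\varphi_l/2)$ with $\varphi\in[0,\pi]^d$. An element of $\mathcal P_k$ becomes a trigonometric polynomial on the torus, even and of degree at most $k$ in each variable.

Let $D_j(t)=(2j+1)^{-1}\sum_{|l|\le j}\cos(lt)$. For $|t|\le\pi$,
$$|D_j(t)|\le\min\{1,2/(j|t|)\},\qquad D_j(t)\ge1-j^2t^2/2.$$
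For even $s$ and a point $z$ with angle $\varphi^z$, put
$$W_z=\prod_{l=1}^d\frac{D_j(\varphi_l-\varphi_l^z)^s+D_j(\varphi_l+\varphi_l^z)^s}{1+D_j(2\varphi_l^z)^s}.$$
Then $W_z\in\mathcal P_{djs}$, $W_z(z)=1$, $W_0=\prod_lD_j(\varphi_l)^s$, and
$$0\le W_z\le2^d\min\{1,2/(j|\varphi-\varphi^z|_\infty)\}^s. \tag{S3}$$

**Cells.** Fix a large integer $A$ depending only on $d$. Given $k$, divide $[0,\pi]^d$ into $(Ak)^d$ congruent cells. Let $|Q|$ be the volume of a cell $Q$ in the $x$-coordinates. Put
$$J(\varphi)=\prod_l(|\sin\varphi_l|+1/k),\qquad\rho=n/k^{2d}.$$
Then $|Q|\asymp k^{-d}J$ on $Q$. Also $n|Q|\asymp\rho\prod_lj_l$, where $j_l\ge1$ is the position of $Q$ along axis $l$, counted from the nearer end.

Call $Q$ *regular* if it contains at least half its expected number of respondents and at most twice its expected number of sample points. Chernoff's bound gives
$$P(Q\text{ is not regular})\le2\exp\Big(-c\rho\prod_lj_l\Big). \tag{S4}$$
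The sum of these bounds over all cells tends to zero as $\rho\to\infty$.

**Lemma 2.** *Let $\Psi$ be even and convex, with $\Psi(0)=0$ and $\Psi(2t)\le4\Psi(t)$. For $s\in\{1,2\}$, $p\in\mathcal P_k$ and arbitrary points $z_Q\in Q$,*
$$\int\Psi(p)J^s\,d\varphi\le C\sum_Q\Psi\{p(z_Q)\}\int_QJ^s\,d\varphi .$$

*Proof.* Take a smooth even function $\chi$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $V$ be the convolution kernel on the torus with Fourier multipliers $\chi(l/k)$. Then $p=V*p$.

Poisson summation gives $|V|+|\nabla V|/k\le C\Gamma$, where $\Gamma$ is the probability density proportional to $(1+k|\varphi|)^{-6d}$. Since
$$J(\varphi)\le J(\varphi')(1+k|\varphi-\varphi'|)^d,$$
we also have $\Gamma*J^s\le CJ^s$.

On $Q$, the gradient bound gives $|p|\le|p(z_Q)|+CA^{-1}\Gamma*|p|$, with $C$ independent of $A$. Convexity and Jensen's inequality then give
$$\Psi(p)\le2\Psi\{p(z_Q)\}+2CA^{-1}\,\Gamma*\Psi(p).$$
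Integrate against $J^s$. For large $A$, the last term is absorbed into the left side. ∎

**Lemma 3.**

*(a) For every $\epsilon>0$ there are $\rho_0$ and $C$ such that the following holds with probability at least $1-\epsilon$ when $\rho\ge\rho_0$. All cells are regular, and there is a weight vector $u$ with*
$$\Delta_u=0\text{ on }\mathcal P_k,\qquad r_i/2\le u_i\le3r_i/2,\qquad\|u-r\|^2\le Ck^d.$$

*(b) If $k\le k_*\log n$, then w.h.p. there is a real vector $u$ with $\Delta_u=0$ on $\mathcal P_k$ and*
$$\|u-r\|^2\le(\log n)^C(n^{1/2}+M_k^2).$$

*Proof.* The variables $\xi_i=\delta_ir_i-(1-\delta_i)$ are bounded and have conditional mean zero given $x_i$. Let $\varphi^i$ be the angle of $x_i$. For $p\in\mathcal P_k$,
$$\Delta_r(p)=\int\zeta p\,d\varphi,\qquad\zeta(\varphi)=\sum_i\xi_iV(\varphi^i-\varphi),$$
where the integral is over the torus. The density of $\varphi^i$ is at most $CJ$. Hence
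$$E\zeta^2\le Cnk^dJ,\qquad E\zeta^4\le C\{(nk^dJ)^2+nk^{3d}J\}.$$

(a) When $\rho\ge1$, the first term in the fourth moment dominates. Since $\zeta$ has degree at most $2k$, we have $|\zeta|\le C\Gamma*|\zeta|$. Jensen's inequality gives $\sup(\zeta/J)^4\le Ck^d\int(\zeta/J)^4$. As $\int J^{-2}\le Ck^d$,
$$E\sup\{\zeta/(nJ)\}^4\le C\rho^{-2}. \tag{S5}$$

Let $\Psi$ be the Huber function, with $\Psi'(t)=\max\{-1/2,\min(t,1/2)\}$. Put $S(p)=\sum_{\mathcal R}r_i\Psi\{p(x_i)\}$. Suppose that all cells are regular, and choose $z_Q$ to minimize $|p|$ among the respondents in $Q$. Lemma 2 gives
$$n\int\Psi(p)J\le C_2S(p).$$

For $|y|\le1/2$ we have $|yt|\le\Psi(t)+y^2/2$. Apply this with $y=2C_2\zeta/(nJ)$. By (S5), this choice is admissible with probability close to one when $\rho$ is large. We obtain
$$|\Delta_r(p)|\le S(p)/2+Z,\qquad Z=C_2\int\zeta^2/(nJ),\qquad EZ\le Ck^d .$$

Thus $S+\Delta_r$ has a minimizer $p$ on $\mathcal P_k$. Comparison with $p=0$ gives $S(p)\le2Z$. Set $u_i=r_i[1+\Psi'\{p(x_i)\}]$. The first-order condition says that $\Delta_u=0$ on $\mathcal P_k$. Since $(\Psi')^2\le2\Psi$, we have $\|u-r\|^2\le CZ$. Markov's inequality completes (a).

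(b) W.h.p. every cell with $n|Q|\ge\log^2n$ is regular. On the other cells, $J\le Ck^d\log^2n/n$. Lemma 2 and the bound $\int J^{-1}\le C\log^dn$ give
$$\int p^2J^2\le Cn^{-1}\|p\|_{\mathcal R}^2+(\log n)^C(k^d/n)^3\|p\|_\infty^2 .$$
Also $E\int\zeta^2/J^2\le Cnk^d\log^dn$. By Cauchy–Schwarz, w.h.p. and for all $p\in\mathcal P_k$,
$$\Delta_r(p)^2\le(\log n)^C(k^d+k^{4d}n^{-2}M_k^2)\|p\|_{\mathcal R}^2 .$$
Let $u-r$ be the values at the respondents of the Riesz representer of $-\Delta_r$ in $(\mathcal P_k,\|\cdot\|_{\mathcal R})$. ∎

### B. Growth of polynomials between respondents

Call $p\in\mathcal P_k$ a *witness of height $H$* if it is determined by the respondents' covariates and has the following properties:

- $\|p\|_{\mathcal R}\le1$ and $\|p\|_\infty\le n^C$;
- $|p|\le1$ on $[1/2,1]^d$;
- $|p|\ge H$ on a set whose volume is of larger order than $1/n$.

**Lemma 4.**

*(a) If $k_*\le k\le k_*\log n$, then w.h.p. $\log M_k\le C(k/k_*)^2(\log\log n)^{1/d}$.*

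*(b) If $B=(k/k_*)^2\asymp\log n$, then w.h.p. there is a witness of height $n^{-1/2}e^{cB}$. The constant $c>0$ does not depend on the sequence $k$.*

*Proof.* (a) Put $t=C_3k(\log\log n/n)^{1/d}$ and $T=kt$. Cells meeting $[t,\pi-t]^d$ have all $j_l\ge T$. By (S4), the probability that any of them is irregular is at most $CT^d\exp(-c\rho T^d)$. This tends to zero for large $C_3$, because $\rho T^d=C_3^d\log\log n$ and $T\le\log^3n$.

Fix a small $\eta>0$. Put $j=\lceil\eta/t\rceil$ and $s=\lceil T/\eta\rceil$. For $p\in\mathcal P_k$, define
$$q=p\prod_l\{1-D_j(2\varphi_l)^2\}^s .$$
This has degree at most $17k$ in each angle. Outside $[t,\pi-t]^d$ we have $|q|\le(16\eta^2)^s\|p\|_\infty$.

On $[t',\pi-t']^d$, where $t'=2t/\eta$, we have $|q|\ge(3/4)^{ds}|p|$. Chebyshev's extremal inequality, applied in each variable, shows that the maximum of $|p|$ on this smaller cube is at least $e^{-Ckt'}\|p\|_\infty$. Therefore $\|q\|_\infty\ge e^{-Cs}\|p\|_\infty$, with $C$ independent of $\eta$.

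For small $\eta$, the maximum of $|q|$ is consequently attained in $[t,\pi-t]^d$. By Bernstein's inequality, $|q|\ge\|q\|_\infty/2$ throughout a cell containing the maximizer, provided that $A$ is large. This cell contains a respondent, and $|p|\ge|q|$. Hence $M_k\le2e^{Cs}$.

(b) Put $t=\eta Bn^{-1/d}$ for a small fixed $\eta$. W.h.p. the box $[0,t]^d\subset\mathcal X$ contains at most $C(\eta B)^d$ respondents. By counting dimensions, there is a polynomial $q$ of degree $\ell\le C\eta B$ that vanishes at all of them and has maximum modulus one on the box. Outside the box, Chebyshev's inequality along rays gives $|q(x)|\le(4|x|_\infty/t)^\ell$.

Take $W_0$ with $j=\lceil4t^{-1/2}\rceil$, and let $s$ be the largest even integer below $k/(2dj)$. Then $s\asymp\eta^{1/2}B$, so $\ell\le s/2$ for small $\eta$. Since $\varphi_l\ge2x_l^{1/2}$, outside the box we have
$$W_0\le\{t/(16|x|_\infty)\}^{s/2},\qquad |qW_0|\le2^{-s}.$$

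On $[0,c_1t]^d$ we have $W_0\ge(3/4)^s$, for a small $c_1$ depending only on $d$. The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_G|q|\le(4d|G|/|E|)^\ell\sup_E|q|$$
for a convex body $G$ and a measurable $E\subset G$. It implies that $|q|\ge e^{-C\ell}$ on at least half of $[0,c_1t]^d$.

Thus $p=n^{-1/2}2^sqW_0\in\mathcal P_k$ is a witness of height $n^{-1/2}(3/2)^se^{-C\ell}$. For small $\eta$ this is at least $n^{-1/2}e^{cB}$. ∎

**Lemma 5.** *In the setting of Theorem 1(c), suppose that $k^2/(an\log n)\to\alpha\in(0,\infty)$. For every $\epsilon>0$, w.h.p. $M_k\le n^{\alpha/2+\epsilon}$ and there is a witness of height $n^{\alpha/2-\epsilon}$.*

*Proof.* Write $L=\log n$.

*A reference measure.* Fix $a'>0$ and an integer $\mu\sim k$. Put $N=a'n$ and $x_*=\mu^2/(4N^2)\asymp L/n$. Let $\sigma_y$ be the arcsine probability law on $[y,1]$, and define
$$\sigma=\int_0^{x_*}Ny^{-1/2}\sigma_y\,dy .$$
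This measure has mass $\mu$ and density
$$\frac{2N}{\pi(1-x)^{1/2}}\arcsin\{\min(1,x_*/x)^{1/2}\}.$$
The density is at most $N(1-x)^{-1/2}$, with equality on $[0,x_*]$. It is also at most $\mu\{x(1-x)\}^{-1/2}$, so an interval of length $t$ has mass at most $C\mu t^{1/2}$.

The logarithmic potential of $\sigma_y$ is constant on $[y,1]$. At $x<y$ it exceeds this constant by
$$\operatorname{arccosh}\{1+2(y-x)/(1-y)\}=\{2+o(1)\}(y-x)^{1/2}.$$
Hence $\int\log|x-z|\,d\sigma(z)=\text{const}+\Phi(x)$ on $[0,1]$, where $\Phi$ is nonincreasing and vanishes on $[x_*,1]$. Moreover,
$$\Phi(0)\sim2Nx_*\sim\frac{\alpha a}{2a'}L .$$
We have $\Phi\sim\Phi(0)$ on $[0,L^{1/2}/n]$, and $\Phi=o(L)$ on $[x_*-L^{1/2}/n,1]$.

*Nodes.* Cover $[0,L^5/n]$ by consecutive blocks of length $L^{1/2}/n$, ending at $\bar x$. Put $\omega=L^{-8}/n$. By Chernoff's bound, w.h.p. every block contains $\{f(0)\pi(0)+o(1)\}L^{1/2}$ respondents. By a first-moment bound, w.h.p. these respondents are at distance at least $\omega$ from each other and from $\bar x$.

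Consider any nodes $z_1,\dots,z_\mu$ with the following two properties. At each block endpoint $y$, the number of nodes in $[0,y]$ is $\lfloor\sigma[0,y]\rfloor$. Beyond $\bar x$, the nodes are the points where $\sigma[0,z]$ is an integer. The discrepancy $E(y)=\#\{z_i\le y\}-\sigma[0,y]$ is then $O(L^{1/2})$.

Define $\Omega(x)=\sum_i\log\max(|x-z_i|,\omega)$. Truncating the logarithm at $\omega$ changes the potential of $\sigma$ by $O(\mu\omega^{1/2})=o(1)$. Integration by parts therefore gives
$$\Omega(x)=\text{const}+\Phi(x)+\int_{|y-x|>\omega}\frac{E(y)}{x-y}\,dy+o(1).$$
The integral is always $O(L^{3/2})$. If $x\le\bar x$, the part over $y\le2\bar x$ is $O(L^{1/2}\log L)$, and the remaining part differs from its value at $x=0$ by $O(L^{1/2})$. Thus, for some $c_n$ not depending on $x$,
$$\Omega(x)=c_n+\Phi(x)+o(L)\ \ (x\le\bar x),\qquad \Omega(x)=c_n+O(L^{3/2})\ \ (0\le x\le1). \tag{S6}$$

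Take $W_z$ with $j=\lfloor n^{1/2}/L^2\rfloor$ and $s=2\lceil L^2\rceil$. Its degree $js$ is $o(k)$. By (S3), $W_z\le e^{-L^2}$ on $[\bar x,1]$ whenever $z\le L^4/n$. Also $W_0\ge1/2$ on $[0,L^{1/2}/n]$.

*Upper bound.* Let $p\in\mathcal P_k$ satisfy $\|p\|_\infty=|p(z)|=1$. W.h.p. every point is within $CL/n$ of a respondent. If $z\in[L^4/n,1-L^4/n]$, this respondent is at angular distance $o(1/k)$ from $z$. Bernstein's inequality then gives $\|p\|_{\mathcal R}\ge1/2$.

By symmetry, it remains to consider $z\le L^4/n$. Take $a'<a$ and $\mu=k+js+1$. Every block has enough respondents to supply its nodes, and all nodes are then $\omega$-separated. The $i$th Lagrange basis polynomial therefore has modulus at most $e^{\Omega(z)-\Omega(z_i)}$ at $z$. Interpolating $pW_z$ and using (S6), we obtain
$$1\le CL^5e^{\Phi(0)+o(L)}\|p\|_{\mathcal R}+\mu e^{-L^2+O(L^{3/2})}.$$
Taking $a'$ close to $a$ proves the upper bound.

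*Witness.* We may assume that $f(0)\pi(0)=a$. Take $a'>a$ and $\mu=k-js$. Each block inside $[0,x_*]$ now requires more nodes than it has respondents, so we include all those respondents among the nodes. Put
$$p=e^{-c_n}W_0\prod_i(x-z_i).$$
By (S6), $|p|\le e^{o(L)}$ at the $O(L^5)$ respondents in $[0,\bar x]$, and $|p|\le e^{-L^2/2}$ beyond $\bar x$. Also $\|p\|_\infty\le n^C$.

At points of $[0,L^{1/2}/n]$ farther than $\omega$ from the nodes, $|p|\ge e^{\Phi(0)-o(L)}$. These points have total length at least $L^{1/2}/(2n)$. Divide $p$ by $\max(1,\|p\|_{\mathcal R})=e^{o(L)}$, and take $a'$ close to $a$. ∎

### C. Proof of Theorem 1

**Step 1: comparison.** Suppose that $k_*\le k\le k_*\log n$ and $k\ge(1+\epsilon)\kappa$. Then $n^2\varepsilon_k^2/\lambda\to0$. For $u$ from Lemma 3(b), Lemma 1(i) gives $\|\Delta_u\|\le\varepsilon_k(n^{1/2}\|u\|+n)$. Hence, by (1),
$$\|v\|^2+\|\Delta_v\|^2/\lambda\le\{1+o(1)\}\|u\|^2+o(1). \tag{S7}$$

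**Step 2: efficiency.** Suppose also that $M_k\le n^{1/2-\epsilon}$ w.h.p. Then $\|u-r\|^2=o_p(n)$. By (S7),
$$\|v\|^2\le\|r\|^2+o_p(n),\qquad\|\Delta_v\|^2=O_p(n\lambda)=o_p(n).$$
For each fixed $F\in\mathcal H$,
$$\sum_{\mathcal R}(v_i-r_i)F(x_i)=\Delta_v(F)-\Delta_r(F)=o_p(n).$$
The space $\mathcal H$ is dense in $L^2$, and $\|v-r\|=O_p(n^{1/2})$. Approximating the function $r$ by elements of $\mathcal H$ gives $\langle v-r,r\rangle=o_p(n)$. Thus
$$\|v-r\|^2=\|v\|^2-\|r\|^2-2\langle v-r,r\rangle=o_p(n),$$
and (S1) applies.

For (a), use $k=\lceil\max(2\kappa,k_*)\rceil$ and Lemma 4(a). For (c) with $\alpha<1$, use Lemma 5 with $k^2\sim\alpha'an\log n$, where $\alpha<\alpha'<1$.

**Step 3: large weights.** Suppose that $\kappa^2\asymp k_*^2\log n$. Let $p$ be a witness of degree at most $(1-\epsilon)\kappa$ and height $H\to\infty$.

Lemma 4(a) and (S7), used with degree $\lceil2\kappa\rceil$, give $\|\Delta_v\|\le\kappa^{-\kappa/2}e^{2\log^2n}$ w.h.p. Lemma 1(ii) then gives $\Delta_v(\psi p)=o_p(1)$. Since $\|\psi p\|_{\mathcal R}\le1$,
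$$\|v\|\ge\Big|\sum_{\mathcal N}(\psi p)(x_i)\Big|-o_p(1).$$

Let $Q(Z;t)=\sup_yP(y\le Z\le y+t)$. For independent $Z_i$, the Kolmogorov–Rogozin inequality (Rogozin, 1961) states that
$$Q\Big(\sum_iZ_i;t\Big)\le C\Big[\sum_i\{1-Q(Z_i;t)\}\Big]^{-1/2}.$$

Condition on the response indicators and on the respondents' covariates. The variables $Z_i=(\psi p)(x_i)$, $i\in\mathcal N$, are then independent. Each has modulus at most one with probability bounded below. Each has modulus at least $H\min\psi$ with probability of larger order than $1/n$. For $t=H\min\psi/2$, the sum in brackets therefore diverges. It follows that
$$\|v\|\ge cH\quad\text{w.h.p.} \tag{S8}$$

**Step 4: conclusion.** For (b), first let $\kappa^2=C_0k_*^2\log n$. Apply Lemma 4(b) with $k=\lfloor\kappa/2\rfloor$. For large $C_0$, (S8) gives $\|v\|\ge n^2$ w.h.p. The norm of $(K_{\mathcal{RR}}+\lambda I)^{-1}K_{\mathcal{RN}}\mathbf 1$ cannot decrease as $\lambda$ decreases. The same bound thus holds for all smaller $\lambda$, and (S2) proves (b).

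For (c) with $\alpha>1$, apply Lemma 5 at degrees slightly above and slightly below $\kappa$. Equations (S7) and (S8) give $\|v\|=n^{\alpha/2+o_p(1)}$ and $\|\Delta_v\|=o_p(1)$. The upper bound on the error follows from (4) and Chebyshev's inequality. The lower bound follows from (S2). ∎

### D. Proof of Theorem 2

We first show that nonnegative weights cannot balance much beyond degree $k_*$. We then show that attempting to do so makes them sparse.

**Lemma 6.** *Let $\mathcal E_\beta$ be the event that $\|\Delta_v\|\ge n^{-\beta k_*}$ for all $v\ge0$. Then $\liminf_nP(\mathcal E_\beta)>0$ for every $\beta>0$, and this lower limit tends to one as $\beta\to\infty$.*

*Proof.* Let $\ell_0=n^{-1/d}$, and fix $R,\eta,\beta_0>0$. Suppose that a nonrespondent $z\in[0,R\ell_0]^d$ has no other sample point within distance $\eta\ell_0$. Put $y(x)=|x-z|/\ell_0$. Take $W_z$ with $s=2d+6$ and $j=\lceil\beta_0k_*\rceil$, and define
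$$p=(\eta^2-y^2)W_z,\qquad Z_z=\sum_{i:\,y(x_i)>\eta}y(x_i)^2W_z(x_i).$$
The polynomial $p$ is nonpositive at every respondent. Thus, for all $v\ge0$,
$$-\Delta_v(\psi p)\ge\psi(z)\eta^2-Z_z .$$
By Lemma 1(ii), $\|\psi p\|_{\mathcal H}\le Cn^{dsj+4}$. For large $n$, the event $\mathcal E_\beta$ with $\beta=(ds+1)\beta_0$ therefore occurs whenever $Z_z\le\psi(z)\eta^2/2$.

We have $|\varphi-\varphi^z|_\infty\ge c\,\ell_0^{1/2}y/(y+R)^{1/2}$. By (S3), the expectation of $Z_z$ given $z$ is at most
$$I=C\beta_0^{-s}\int_\eta^\infty y^{d+1}\{(y+R)^{1/2}/y\}^s\,dy<\infty .$$

For the second assertion, first choose $R$ so that the box contains a nonrespondent with probability close to one. The expected number of pairs of sample points at distance at most $\eta\ell_0$, with one point in the box, is at most $CR^d\eta^d$. Choose $\eta$ to make this small. Finally, the expected sum of $Z_z$ over sample points in the box is at most $CR^dI$. This tends to zero as $\beta_0\to\infty$.

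For the first assertion, fix $\beta_0$, take $R=1$, and let $\eta>d^{1/2}$ be large. Consider the event that a specified unit is a nonrespondent in the box with no other sample point within $\eta\ell_0$. This event has probability at least $c_\eta/n$, and these events are disjoint for different units. Given such an event and $z$, the other covariates are independent with densities at most $2f$. The conditional mean of $Z_z$ is then at most $2I\le C\beta_0^{-s}/\eta$. For large $\eta$, Markov's inequality gives the required bound on $Z_z$ with conditional probability at least $1/2$. Summing over the units proves the claim. ∎

**Lemma 7.** *Fix $\beta>0$, put $\ell=\lceil\beta k_*\rceil+1$, and suppose that $0\le\tau\le n^{-35d\ell}$. On $\mathcal E_\beta$, apart from an event of probability $o(1)$, at most $C\ell^d$ entropy weights are at least $1/n$.*

*Proof.* Put $\nu=5d\ell$ and $\gamma=n^{-6\nu}$. Let $G$ be the unit vector of $\mathcal H$ that represents $-\Delta_v/\|\Delta_v\|$. On $\mathcal E_\beta$ we have $\|\Delta_v\|\ge n^{1-\ell}$.

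*The large weights lie in a sublevel set.* If $1/n\le v_i\le n$, then $|\log v_i|\le\log n$. By (2), there is a constant $c'$ such that $F=G-c'$ satisfies
$$|F(x_i)|\le2\tau n^\ell\log n\le\gamma\qquad\text{whenever }v_i\ge1/n. \tag{S9}$$
For $\tau=0$, the optimality conditions make $G$ constant on the support of $v$, so (S9) again holds.

Since $\Delta_v(1)=0$, we have $\|\Delta_v\|=|\Delta_v(F)|\le2n\|F\|_\infty$. Hence $|F(z)|\ge n^{-\ell}/2$ at some $z\in\mathcal X$.

*The sublevel set is thin.* Suppose that a segment in $\mathcal X$ starting at $z$ meets $\{|F|\le3\gamma\}$ in a set of length greater than $n^{-4}$. This set then contains $\nu$ points at mutual distances at least $n^{-4}/\nu$. Interpolate $F$ at these points along the segment. The Lagrange remainder formula and Lemma 1(i) give
$$|F(z)|\le3\gamma\nu(d^{1/2}\nu n^4)^{\nu-1}+\varepsilon_\nu\le3n^{-\nu}+n^{-\{5/4+o(1)\}\ell}.$$
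This contradicts the choice of $z$ for large $n$. Integration in polar coordinates about $z$ now shows that $\{|F|\le3\gamma\}$ has volume at most $Cn^{-4}$.

Let $k=25d\nu$. Then $\varepsilon_k\le\gamma/2$, so some $p\in\mathcal P_k$ with rational coefficients satisfies $\|F-p\|_\infty\le\gamma$. All points in (S9) lie in $\{|p|\le2\gamma\}$, and this set has probability at most $n^{-3}$.

*Thin polynomial sets contain few observations.* Let $\mathcal A$ be the countable class of all sets $\{|p|\le2\gamma\}$ of probability at most $n^{-3}$, where $p\in\mathcal P_k$ has rational coefficients. Put $D=\dim\mathcal P_k\le C\ell^d$. Each member is the intersection of two sets, each from a class of Vapnik–Chervonenkis dimension at most $D$. By Sauer's lemma, $\mathcal A$ has at most $(n^2+1)^{2D}$ traces on $n^2$ points.

We use the Vapnik–Chervonenkis symmetrization argument. Extend the covariate sample to $n^2$ independent points. Suppose that a member of $\mathcal A$ contains at least $5D$ original points. With conditional probability at least $1-1/n$, it contains no added point. Under a random permutation, a given trace of size at least $5D$ lies entirely among the first $n$ points with probability at most $n^{-5D}$. Hence
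$$P(\text{some member of }\mathcal A\text{ contains at least }5D\text{ sample points})\le2(n^2+1)^{2D}n^{-5D}\to0 .$$
This proves the lemma. ∎

**A bound on the largest weight.** Suppose that $k$ is large and all cells for degree $k$ are regular. Take $z=x_i$, $s=2d$ and $j=\lfloor k/(16d^2)\rfloor$, so that $W_z$ has degree at most $k/8$. Each cell contains at most $Cn/k^d$ points, so (S3) gives $\sum_{\mathcal N}W_z(x_l)\le Cn/k^d$. For $v\ge0$,
$$v_i\psi(x_i)\le\sum_{\mathcal N}(\psi W_z)(x_l)+\Delta_v(\psi W_z).$$
Lemma 1(ii) therefore gives
$$\max_iv_i\le Cn/k^d+C^kk^{k/16}\|\Delta_v\|. \tag{S10}$$

**Proof of (a): efficiency.** Put $k=\lceil3\kappa\rceil$, so that $k\to\infty$ and $\rho\to\infty$. Take $u$ from Lemma 3(a). It belongs to $\mathcal S$ because constants are balanced. Since $\|\Delta_u\|\le2n\varepsilon_k$ and $n\tau\to0$, we have $\|\Delta_u\|^2=o(n\tau)$.

Define
$$\mathrm{KL}(v)=\sum_{\mathcal R}\{v_i\log(v_i/r_i)-v_i+r_i\}\geq0 .$$
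By [A3], the objective (3) equals
$$\mathrm{KL}(v)+\Delta_v(h^*)+\|\Delta_v\|^2/(4n_0\tau)$$
on $\mathcal S$, up to a constant. Also
$$|\Delta_v(h^*)|\le\|\Delta_v\|^2/(8n_0\tau)+2n_0\tau\|h^*\|_{\mathcal H}^2 .$$
Comparison with $u$ gives
$$\mathrm{KL}(v)+\|\Delta_v\|^2/(8n_0\tau)\le\mathrm{KL}(u)+o_p(1)=O_p(k^d).$$
In particular, $\|\Delta_v\|^2=O_p(n\tau k^d)=o_p(n)$.

Since $\tau=\kappa^{-\kappa}$, the second term in (S10) is $o_p(n^{1/2})$. As $n/k^d\ge n^{1/2}$ eventually, we obtain $\max_iv_i=O_p(n/k^d)$.

For $0\le v_i\le T$ and $T\ge3$, the boundedness of $r_i$ and $1/r_i$ gives
$$(v_i-r_i)^2\le C\frac{T}{\log T}\{v_i\log(v_i/r_i)-v_i+r_i\}.$$
Take $T$ of order $n/k^d$ and sum over $i$. This gives $\|v-r\|^2=O_p(n/\log n)$, and (S1) proves efficiency.

**Proof of (a): necessity.** If $\kappa/k_*\not\to0$, then $\log(1/\tau)\ge ck_*\log n$ along a subsequence. Choose $\beta$ small enough for Lemma 7 to apply. By Lemma 6, with probability bounded away from zero, at most $Cn^{1/2}$ weights carry total mass at least $n_0-1$. Cauchy–Schwarz then gives $\|v\|^2\ge cn^{3/2}$. By (S2), the error exceeds a fixed multiple of $n^{-1/4}$ with probability bounded away from zero.

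**Proof of (b).** Lemma 7 now applies eventually for every fixed $\beta$. Together with Lemma 6, it shows that
$$\#\{i:v_i\ge1/n\}=O_p(n^{1/2}),\qquad n^{3/2}/\|v\|^2=O_p(1).$$

For the opposite bound, fix $\epsilon>0$. Take $k=\lfloor\beta'k_*\rfloor$, with $\beta'$ small enough for Lemma 3(a) to apply. The entropy term in (3) varies by at most $n\log n$ over $\mathcal S$. Thus, with probability at least $1-\epsilon$ and for large $n$,
$$\|\Delta_v\|^2\le\|\Delta_u\|^2+4n^2\tau\log n\le5n^2\varepsilon_k^2 .$$
This also holds for $\tau=0$. In particular, $\|\Delta_v\|$ is smaller than every power of $1/n$.

The second term in (S10) now tends to zero. Hence $\max_iv_i=O_p(n^{1/2})$ and $\|v\|^2\le n\max_iv_i=O_p(n^{3/2})$. By [A2], the conditional variances are bounded above and below. Therefore $s_n$ is of exact order $n^{-1/4}$ in probability.

The first two terms in (4) are $O_p(n^{-1/2})$. Conditionally on the covariates and response indicators, the Lyapunov ratio of the third term is at most
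$$C\max_i(1+v_i)/\|\mathbf 1+v\|=O_p(n^{-1/4}).$$
The Berry–Esseen theorem proves the normal limit. ∎

## References

Adcock, B., Platte, R. B. and Shadrin, A. (2019). Optimal sampling rates for approximating analytic functions from pointwise samples. *IMA J. Numer. Anal.* 39.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* 186.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23.

Han, F. and Ding, P. (2026). Imputation is all you need. arXiv:2609.38692.

Hazlett, C. (2020). Kernel balancing: a flexible non-parametric weighting procedure for estimating causal effects. *Statist. Sinica* 30.

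Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Huang, J., Smola, A. J., Gretton, A., Borgwardt, K. M. and Schölkopf, B. (2007). Correcting sample selection bias by unlabeled data. *Adv. Neural Inf. Process. Syst.* 19.

Huling, J. D. and Mak, S. (2024). Energy balancing of covariate distributions. *J. Causal Inference* 12.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21.

Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* 16.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

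Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187.

Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Ann. of Math.* 165.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015.

Wang, H. and Kim, J. K. (2021). Statistical inference using regularized M-estimation in the reproducing kernel Hilbert space for handling missing data. arXiv:2107.07371.

Wong, R. K. W. and Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. *Biometrika* 105.

Xu, Z. and Zhang, X. (2024). Stability of least squares approximation under random sampling. arXiv:2407.10221.

Yu, Y. and Szepesvári, C. (2012). Analysis of kernel mean matching under covariate shift. *Proc. 29th Int. Conf. Mach. Learn.*
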